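# Optimal Regret–Violation–Communication Trade-off for Fully Distributed Bandit Convex Optimization with Nonseparable Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When costs and constraints depend on the joint action of a network, no agent can learn alone, and communication becomes the limiting resource. We determine how much is needed when each agent observes only its own cost and constraint violation at the implemented joint action. The team cost and the constraints are convex and chosen by an oblivious adversary. We assume neither smoothness nor Slater's condition, and the network may be directed and time-varying. For horizon $T$, latency $D$, and a budget of $C$ short broadcasts per agent, we give an algorithm with expected regret $\tilde O(\sqrt{DT}+T/C)$ and expected cumulative constraint violation $\tilde O(D)$. Here $\tilde O$ hides factors polynomial in the joint dimension and $\log T$, and $C$ need only exceed such a factor. Lower bounds match both rates up to these factors, for every triggering rule and even with full local information. For fixed dimension and latency, $\tilde O(\sqrt T)$ bits therefore suffice for $\tilde O(\sqrt T)$ regret and polylogarithmic violation.

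## I. Introduction

In distributed online convex optimization (D-OCO), networked agents act repeatedly against costs and constraints that are unknown in advance. Their goal is to match the best fixed feasible joint action while accumulating little constraint violation. The problem is *nonseparable* when each agent controls one block of the decision but the functions depend on all blocks, as in routing, cooperative sensing, and wind-farm control [1]–[4].

The usual response to nonseparability is to exchange estimates of the joint action. With an exchange in every round, Pan et al. [2] obtain $O(\sqrt T)$ regret and cumulative constraint violation (CCV). Pan, Li, Guo, and Chen [1] reduce the traffic by triggering on perturbations of the KKT operator, and obtain $O(T^{2/3})$ for both quantities. Their analysis uses gradients, smoothness, and a Slater point. It also needs a constant floor on the activation probabilities, so the number of messages remains linear in $T$. They leave open explicit communication budgets, compressed payloads, bandit feedback, and directed graphs.

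We treat these four questions together, in the payoff-based information structure of Tang, Ren, and Li [4]. An agent sees the values of its own functions at the joint action that was played. It has no model to evaluate elsewhere.

There are two obstacles. First, known methods with $\sqrt T$ regret for adversarial convex bandits [8]–[10] process feedback after every round. In a network, that feedback is scattered across the agents. Second, the standard ways to slow an algorithm down lose the optimal rate. Communicating at $C$ times known to the adversary forces regret $\Omega(T/\sqrt C)$ [6], [7]. Holding the action fixed between messages fails under bandit feedback even for finitely many arms [18], [20].

Our approach separates two time scales. The region in which the agents explore needs to change only polylogarithmically often. Between changes, the agents need only one rapidly varying vector, and it enters their expected cost linearly. An unbiased estimate of this vector is therefore as good as its exact value. One observation per block of rounds, sent at a time hidden from the adversary, supplies such an estimate.

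The paper makes the following contributions.

- *Sampled-perturbation communication:* We design a two-channel protocol with a hard budget and finite-bit messages. In expectation, its actions suffer no staleness beyond the network latency (Prop. III.1).
- *Regret and violation guarantees:* The protocol has expected regret $\tilde O(\sqrt{DT}+T/C)$ and expected CCV $\tilde O(D)$, with no cancellation of violations across rounds (Thms. IV.5 and IV.6).
- *Optimality:* No protocol improves the dependence on $T$, $C$, or $D$ beyond logarithmic factors (Thm. V.1).

**Related works.** Nonseparable D-OCO with gradient feedback is studied in [1]–[3], and the payoff-based model with a static objective in [4]. For separable coupled constraints and one-point feedback, the regret and violation exponents of [5] exceed $3/4$, with communication in every round. The closest communication-efficient result for convex bandits is that of Wan et al. [6], in the consensus model without time-varying constraints. They obtain $O(T^{3/4})$ regret from $O(\sqrt T)$ communication rounds, which is optimal for fixed schedules. Distributed finite-armed and linear bandits are treated in [14]. For finite-armed multi-player bandits, Bubeck et al. [12] combine fixed and random communication rounds to obtain $\sqrt T$ regret from $\sqrt T$ exchanges; see also [13].

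For a single unconstrained learner, regret of order $d^{3/2}\sqrt T$ is known [10], with a better dimension dependence than ours. With full information and adversarial constraints, [15] obtains $\tilde O(\sqrt T)$ CCV in any dimension, and [16] obtains $O(T^{1/3})$ in the plane.

We borrow spherical gradient estimates from [11]. From [8], [9] we take restarts after negative regret, and from [8] continuous exponential weights with an increasing learning rate. Keeping an action correct in distribution while rarely updating it is the principle behind [12], [17]. Our lower bounds adapt the block constructions of [18], [19]. We know of no earlier algorithm with $\tilde O(\sqrt T)$ regret and $T^{1-\Omega(1)}$ messages for distributed adversarial convex bandits, even without constraints.

## II. Problem Formulation

There are $N\ge2$ agents and $T\ge2$ rounds. In round $t$, agent $i$ chooses $a_{i,t}\in\mathcal A_i$, where $\mathcal A_i\subset\mathbb R^{d_i}$ is compact and convex with nonempty interior. The joint action $a_t$ lies in the commonly known set $\mathcal A=\prod_i\mathcal A_i\subset\mathbb R^d$, where $d=\sum_i d_i\ge N$.

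Agent $i$ has a local cost $f_{i,t}$ and monitors constraints $g_{i,j,t}\le0$, all defined on $\mathcal A$. Put
$$f_t=\frac1N\sum_i f_{i,t},\qquad v_{i,t}=\max_j\,[g_{i,j,t}]_+ .$$
After round $t$, agent $i$ observes only the two numbers $f_{i,t}(a_t)$ and $v_{i,t}(a_t)$. Performance is measured by
$$\operatorname{Reg}(T)=\sum_{t=1}^T\big[f_t(a_t)-f_t(a^\star)\big],\qquad \operatorname{CCV}_i(T)=\sum_{t=1}^T v_{i,t}(a_t),$$
where $a^\star$ minimizes $\sum_t f_t$ among the actions satisfying every constraint. This CCV dominates the signed version used in [1]. Giving all agents the same functions yields the bandit version of the problem in [1].

**Assumption II.1.**

1. The functions $f_{i,t},v_{i,t}:\mathcal A\to[0,1]$ are continuous and fixed before play begins. Each $f_t$ and each $v_{i,t}$ is convex.
2. Some $a\in\mathcal A$ has $v_{i,t}(a)=0$ for all $i,t$.
3. For a known integer $D\in[1,T]$, a message broadcast after round $t$ reaches every agent before round $t+D$.

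The individual costs $f_{i,t}$ need not be convex. On a fixed strongly connected digraph, flooding gives condition 3 with $D$ equal to the diameter, and each broadcast crosses each edge at most once. Time-varying graphs and slow links are covered whenever flooding finishes within $D$ rounds. A protocol has *budget* $C$ if each agent originates at most $C$ broadcasts. Local computation is not charged.

*Notation.* Matrices carry the Frobenius norm, and a vector–matrix pair $\theta=(p,H)$ has $\|\theta\|^2=\|p\|^2+\|H\|^2$. The random vectors $S$ and $X$ are uniform on the unit sphere and the unit ball of $\mathbb R^d$, respectively. Lebesgue measure on $\mathcal A$ is normalized to total mass one. We write $L=\ln(dT)$, and $O(\cdot)$ hides only absolute constants.

## III. Sampled-Perturbation Communication

Fix a sufficiently large absolute constant $c_\star$ and set
$$\begin{gathered}
\rho=20\sqrt d,\quad b=5d,\quad \gamma=2^{-24}d^{-2},\quad \delta=\frac{\gamma}{96d},\quad \kappa=\frac{\delta}{9d},\\
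K=d\ln T+2,\quad J=\lceil 2K/\delta\rceil,\quad B=\lceil 4T/C\rceil,\\
\Lambda=c_\star d^5L,\quad \beta=\frac{\gamma}{b\Lambda},\quad
\Gamma_0=c_\star d\big(d^{5/2}\sqrt{LT}+\sqrt{DT}+B\big).
\end{gathered}\tag{1}$$

During the first $D$ rounds, the agents play a fixed action and agent 1 broadcasts a random seed. They then run *phases* $r=0,\dots,\lfloor\log_2T\rfloor$ until the horizon ends. Phase $r$ consists of $J$ *epochs* and uses
$$\Gamma=2^r\Gamma_0,\qquad \eta=\gamma/\Gamma .$$
If all phases finish early, the agents play a fixed action in silence. Thus there are at most
$$Q=J(1+\lfloor\log_2T\rfloor)=O(d^4L^2)$$
epochs. Within an epoch, we number rounds $t=1,2,\dots$ and index the functions accordingly.

*Shared belief.* The agents hold a common density $e^{-U}$ on $\mathcal A$, with $U$ convex and continuous. It is reset to $U=0$ at the start of each phase and stays fixed during an epoch. Its mean $\bar a$ and covariance $\Sigma$ define the chart
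$$\phi(x)=\bar a+\rho^{-1}\Sigma^{1/2}x .$$
In each round, all agents compute the same point $x_t$ of the unit ball, and each plays its own block of $a_t=\phi(x_t)$. Lemma IV.2 shows that $a_t\in\mathcal A$.

For a continuous $F:\mathcal A\to\mathbb R$, define the linear functionals
$$\begin{gathered}
m(F)=\mathbb E\,F(\phi(S)),\qquad p(F)=d\,\mathbb E[F(\phi(S))S],\\
H(F)=d\,\mathbb E[F(\phi(S))SS^\top]-\mathbb E[F(\phi(X))]\,I,
\end{gathered}$$
and write $\theta(F)=(p(F),H(F))$.

*Probing.* The seed assigns each round one of three types, each with probability $1/3$.

- In a *sphere probe*, $x_t$ is uniform on the sphere and $\psi_t=3d\,(x_t,x_tx_t^\top)$.
- In a *ball probe*, $x_t$ is uniform on the ball and $\psi_t=(0,-3I)$.
- In a *tracking round*, $x_t$ is given by (3) below and $\psi_t=0$.

Thus $\|\psi_t\|\le b$, and $F(a_t)\psi_t$ has mean $\theta(F)$ for fixed $F$. Write
$$(\hat p_t,\hat H_t)=f_t(a_t)\psi_t,\qquad \hat\Theta_n=\sum_{t\le n}(\hat p_t,\hat H_t),\qquad \hat P_n=\sum_{t\le n}\hat p_t .$$
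No agent can compute these averages from its own observations.

*Cost channel.* Split the epoch into blocks of $B$ rounds. The seed contains an offset $\sigma$, uniform on $\{1,\dots,B\}$. Agent $i$ broadcasts twice per block. After the $\sigma$-th round it sends that round's $f_{i,t}(a_t)\psi_t$. After the last round it sends the sum of these terms over the block.

For $n=jB+s$ with $0\le s<B$, define
$$\tilde P_n=\hat P_{jB}+B\,\hat p_{jB+\sigma}\,\mathbf 1\{\sigma\le s\},\tag{2}$$
and put $\tilde P_n=\hat P_n=0$ for $n\le0$. The first term is a stale cache. The second is a one-sample estimate of the perturbation since its last refresh. Every agent knows $\tilde P_{t-D}$ before round $t$.

The seed also contains $S^\circ$, uniform on the sphere, and $\omega$, uniform on $[-1,1]$. A tracking round uses
$$u_t=-\frac{\tilde P_{t-D}}{2\Gamma},\qquad
x_t=\begin{cases}S^\circ,&\omega\le\langle u_t,S^\circ\rangle,\\ -S^\circ,&\text{otherwise.}\end{cases}\tag{3}$$

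*Constraint channel.* Agent $i$ maintains
$$M_{i,n}=\sum_{t\le n,\ t\text{ a probe}}v_{i,t}(a_t),\qquad \Psi_{i,n}=\sum_{t\le n}v_{i,t}(a_t)\psi_t .$$
The first time in the epoch that $M_{i,n}\ge\Lambda$, it raises an *alarm* by broadcasting $\Psi_{i,n}$.

*Belief update.* The epoch is *triggered* at the first round $n$ in which an alarm is raised or a block ends with $\|\hat\Theta_n\|\ge\Gamma$. All agents know this before round $n+D$, and they start the next epoch in that round. Data from the intervening $D-1$ rounds are discarded.

If an alarm was raised at round $n$, let $i$ be the smallest index that raised one and set $\hat\theta=\eta\hat\Theta_n+\beta\Psi_{i,n}$. Otherwise set $\hat\theta=\eta\hat\Theta_n$. The update is
$$\begin{gathered}
U_+=(1-\kappa)U+h_{\hat\theta}\circ\phi^{-1}+\text{const},\\
h_{(p,H)}(x)=\langle p,x\rangle+\|Hx\|-4\sqrt d\,\|H\|,
\end{gathered}\tag{4}$$
where the constant makes $e^{-U_+}$ a density. The function $U_+$ is again convex and continuous.

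Every block ending before round $n$ has $\|\hat\Theta\|<\Gamma$, and $bB\le\Gamma$. Also $\|\Psi_{i,n}\|\le bM_{i,n}$. Hence every run satisfies
$$\|\hat\Theta_t\|\le2\Gamma\ \ (t\le n),\qquad M_{i,n}\le\Lambda+1,\qquad \|\hat\theta\|\le4\gamma,\qquad \|u_t\|\le1,\tag{5}$$
where the last bound holds throughout the epoch.

*Randomness.* The variables $\sigma,S^\circ,\omega$ are independent and are drawn once. Independently of them, each epoch has its own independent sequence of round types and probe points. Within an epoch, we need only $2k$-wise independence across rounds, where $k=2\lceil3L\rceil$. Appendix G gives the finite-bit implementation.

*Connection to full communication.* Let $\mathcal H$ be the $\sigma$-algebra generated by the sequences of round types and probe points. Given $\mathcal H$, a tracking action is distributed as if all observations had been broadcast.

**Proposition III.1 (Exact tracking in expectation).** *The epochs, charts, and statistics $\hat\Theta_n,M_{i,n},\Psi_{i,n}$ are $\mathcal H$-measurable. In a tracking round, every continuous $F$ satisfies*
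$$\mathbb E[F(a_t)\mid\mathcal H]=m(F)+\frac{\langle\bar u_t,p(F)\rangle}{d},\qquad \bar u_t=-\frac{\hat P_{t-D}}{2\Gamma}.$$
*If $F\ge0$, this is at most $2m(F)$.*

*Proof.* Triggers and updates use only probe observations, and the functions are fixed in advance. Measurability follows by induction over the epochs.

Given $\mathcal H$ and $\sigma$, rule (3) gives $x_t$ the density $1+\langle u_t,x\rangle\in[0,2]$ with respect to the uniform law on the sphere. The conditional mean of $F(a_t)$ is therefore $m(F)+\langle u_t,p(F)\rangle/d$. Averaging (2) over $\sigma$ gives $\mathbb E[\tilde P_n\mid\mathcal H]=\hat P_n$. ∎

## IV. Regret and Constraint Violation Analysis

We assume $L\le T$, since otherwise the regret and violation bounds are trivial. Proofs are in the Appendix.

The first lemma turns local averages into a global lower bound.

**Lemma IV.1.** *If $G:\mathcal A\to\mathbb R$ is convex and continuous, and $\phi^{-1}(\mathcal A)$ contains the ball of radius $2$ about the origin, then $\mathbb E\,G(\phi(X))\le m(G)$ and*
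$$G(a)\ge m(G)+h_{\theta(G)}(\phi^{-1}(a))\qquad\text{for all }a\in\mathcal A .$$

An error in $\theta(G)$ affects this bound in proportion to the distance from the probing region. The discount $1-\kappa$ in (4) pays for that error at every distance.

**Lemma IV.2.** *The set $\phi^{-1}(\mathcal A)$ contains the ball of radius $2$ about the origin. Let $G$ be convex and continuous, and let $\hat\theta=(p,H)$ satisfy $\|\hat\theta\|\le4\gamma$ and $\|\hat\theta-\theta(G)\|\le\kappa/(2\rho)$. Then (4) gives*
$$m(G)-G(a)\le U(a)-U_+(a)+2\delta-\|H\|\qquad\text{for all }a\in\mathcal A .$$

For an epoch, let $n$ be its trigger round. If the horizon ends before a trigger, let $n$ be its last round and define $U_+$ using $\hat\theta=\eta\hat\Theta_n$; the bounds (5) still hold. Put
$$F=\sum_{t\le n}f_t,\qquad V_i=\sum_{t\le n}v_{i,t},\qquad \ell_t=\mathbb E[f_t(a_t)\mid\mathcal H].$$

**Lemma IV.3.** *There are an absolute constant $c_1$, independent of $c_\star$, and an event $\mathcal E\in\mathcal H$ of probability at least $1-1/T$ on which every epoch satisfies the following, with $\varepsilon=c_1d\sqrt{LT}$.*

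*(a)* $\|\hat\Theta_n-\theta(F)\|\le\varepsilon$.

*(b)* $\displaystyle\sum_{t\le n}\ell_t\le m(F)-\frac{\|\hat P_n\|^2}{12d\Gamma}+\frac{DTb^2}{6d\Gamma}+\varepsilon$.

*(c) For every $i$, $m(V_i)\le4\Lambda$ and $\|\Psi_{i,n}-\theta(V_i)\|\le c_1d\sqrt{L\Lambda}$. If $M_{i,n}\ge\Lambda$, then $m(V_i)\ge\Lambda$.*

A trigger reveals a large slope, large curvature, or a large violation. Each yields a fixed gain in the next inequality. Let $\mathcal A^\star=(1-\frac1T)a^\star+\frac1T\mathcal A$.

**Lemma IV.4.** *On $\mathcal E$, every epoch and every $a\in\mathcal A^\star$ satisfy*
$$\eta\sum_{t\text{ in the epoch}}\big[\ell_t-f_t(a)\big]\le U(a)-U_+(a)+3\delta-4\delta\,\mathbf 1\{\text{triggered}\}.$$

After $J$ triggers, these gains make the regret of a phase negative enough to pay for doubling $\Gamma$. This controls both the total regret and the number of phases.

**Theorem IV.5 (Static regret and communication).** *Suppose Assumption II.1 holds and $C\ge4Q+2$, where $Q=O(d^4L^2)$. On every run, each agent originates at most $C$ broadcasts. Each has $O(d^2L)$ bits, apart from one seed of $O(d^5L^4)$ bits. Moreover,*
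$$\mathbb E[\operatorname{Reg}(T)]=O\!\left(d^4L\Big(d^{5/2}\sqrt{LT}+\sqrt{DT}+\frac TC\Big)\right).$$

**Theorem IV.6 (Cumulative constraint violation).** *Under the same conditions, every agent $i$ satisfies*
$$\mathbb E[\operatorname{CCV}_i(T)]=O\big(d^4L^2(d^5L+D)\big).$$

## V. Lower Bounds

The next theorem covers arbitrary triggering rules, including those that convey information through silence. It uses the fact that agents can have different local functions.

**Theorem V.1.** *Let $\mathcal A=[-1,1]^d$, let every broadcast take exactly $D$ rounds, and let $C\ge1$ be an integer. Consider any protocol in which, on every instance, each agent originates at most $C$ broadcasts in expectation. The protocol may use shared randomness and messages of unlimited size, and each agent may see its own functions in full after each round. Then some instance satisfying Assumption II.1 has*
$$\mathbb E[\operatorname{Reg}(T)]\ge\frac1N\max\Big\{\frac{\sqrt{DT}}4,\ \frac{T}{64C}\Big\},$$
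*and some instance has $\mathbb E[\operatorname{CCV}_2(T)]\ge D/2$.*

Since $N\le d$, Theorems IV.5 and IV.6 are tight up to factors polynomial in $d$ and $\log T$. Up to the same factors, $\sqrt{T/D}$ broadcasts per agent are necessary and sufficient to reach the regret attainable with unlimited communication.

## VI. Conclusion

We characterized the trade-off among regret, constraint violation, latency, and communication in payoff-based D-OCO with nonseparable coupling. Up to factors polynomial in the dimension and $\log T$, one-point feedback is as good as full local information. Costs can be reported on a periodic schedule with a hidden offset, and constraints need only polylogarithmically many alarms.

Several questions remain. The constants and powers of $d$ are large, and the sharp dimension dependence is open. The guarantees hold in expectation against an oblivious adversary and use exact violation values. Finally, the protocol computes $O(d^4L^2)$ means and covariances of log-concave densities, and a cheaper belief update would be needed in practice.

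## References

[1] Z. Pan, T. Li, Y. Guo, and G. Chen, "KKT-perturbation-aware communication for fully distributed online convex optimization with nonseparable coupling," arXiv:2611.11827, 2026.

[2] Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, "Distributed online convex optimization with nonseparable costs and constraints," *IEEE Control Syst. Lett.*, vol. 10, 2026.

[3] S. Lee, A. Nedić, and M. Raginsky, "Coordinate dual averaging for decentralized online optimization with nonseparable global objectives," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," arXiv:2011.09728.

[5] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, and K. H. Johansson, "Distributed bandit online convex optimization with time-varying coupled inequality constraints," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] Y. Wan, G. Wang, W.-W. Tu, and L. Zhang, "Projection-free distributed online learning with sublinear communication complexity," arXiv:2103.11102.

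[7] H. Esfandiari, A. Karbasi, A. Mehrabian, and V. Mirrokni, "Regret bounds for batched bandits," arXiv:1910.04959.

[8] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," *STOC*, 2017.

[9] E. Hazan and Y. Li, "An optimal algorithm for bandit convex optimization," arXiv:1603.04350.

[10] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[11] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[12] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," arXiv:1904.12233.

[13] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

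[14] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

[15] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024.

[16] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

[17] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[18] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," arXiv:1803.01548.

[19] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

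[20] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014.

[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[22] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

## Appendix

### A. Proof of Lemma IV.1

Identify $G$ with $G\circ\phi$, and write $m,p,H$ for its functionals. The function $G$ is Lipschitz on the unit ball. The divergence theorem, applied to $G(x)$ and $G(x)x_j$, gives
$$p=\mathbb E\,\nabla G(X),\qquad H=\mathbb E[\nabla G(X)X^\top].$$
By its definition, $H$ is symmetric and has trace $\tau=d\,(m-\mathbb E\,G(X))$.

Convexity gives $G(rS)\le rG(S)+(1-r)G(0)$ for $r\in[0,1]$, and $\mathbb E\|X\|=d/(d+1)$. Hence
$$\tau\ge\frac d{d+1}\big(m-G(0)\big)\ge0,$$
where the last step is Jensen's inequality. This proves the first claim and shows that $G(0)\ge m-2\tau$.

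Let $\Delta(X)=G(0)-G(X)+\langle\nabla G(X),X\rangle$. Convexity gives $\Delta\ge0$, and Jensen's inequality gives $\mathbb E\,\Delta(X)\le\tau$. For every $x$ in the domain, the tangent inequality at $X$ reads
$$G(x)\ge G(0)-\Delta(X)+\langle\nabla G(X),x\rangle .$$
For a unit vector $w$, the weight $1+\langle w,X\rangle$ lies in $[0,2]$ and has mean one. Multiplying by it and taking expectations gives
$$G(x)\ge G(0)-2\tau+\langle p,x\rangle+x^\top Hw .$$
Maximize over $w$, and use $G(0)\ge m-2\tau$ and $\tau\le\sqrt d\,\|H\|$. ∎

### B. Proof of Lemma IV.2

Let $Y=\Sigma^{-1/2}(a-\bar a)$ with $a\sim e^{-U}$, so that $\phi^{-1}(a)=\rho Y$. For a unit vector $w$, the variable $Y_w=\langle w,Y\rangle$ is log-concave with mean zero and variance one. Such a variable has density at most $1$ and satisfies $\mathbb P(|Y_w|\ge s)\le e^{1-s}$ [21, Lemmas 5.5 and 5.7]. The tail bound gives $\mathbb E|Y_w|^j\le e\,j!$. Consequently,
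$$\mathbb E|Y_w|\ge\tfrac14,\qquad \mathbb E\,e^{sY_w}\le e^{2es^2}\quad(|s|\le\tfrac12).\tag{6}$$
In particular, $\mathbb E[Y_w]_+\ge1/8$. The support function of $\phi^{-1}(\mathcal A)$ is therefore at least $\rho/8>2$ in every unit direction. This proves the first claim.

*Distance is controlled by the belief.* Put $W=U-\min U$. We show that
$$\|\phi^{-1}(a)\|\le\rho\,(W(a)+6d)\qquad(a\in\mathcal A).\tag{7}$$
Let $y=\phi^{-1}(a)/\rho\ne0$ and $w=y/\|y\|$, and let $\pi$ be the density of $Y$. Log-concavity gives
$$\pi\big(\tfrac{y+z}2\big)\ge\sqrt{\pi(y)\pi(z)}\ge e^{-W(a)/2}\pi(z).$$
Integrate over $\{z:\langle w,z\rangle\ge-2\}$, which has probability at least $3/4$ by Chebyshev's inequality. We obtain
$$\tfrac34\,2^{-d}e^{-W(a)/2}\le\mathbb P\big(Y_w\ge\|y\|/2-1\big)\le e^{2-\|y\|/2}.$$
Thus $\|y\|\le W(a)+2d\ln2+4+2\ln\frac43\le W(a)+6d$, which is (7).

*The normalizing constant.* Since $W-U$ is constant, (4) can be written as
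$$\begin{gathered}
U_+=U+h_{\hat\theta}\circ\phi^{-1}-\kappa(W+7d)+\ln Z,\\
Z=\mathbb E\exp\big(-h_{\hat\theta}(\rho Y)+\kappa(W+7d)\big).
\end{gathered}\tag{8}$$
We bound three exponential moments.

First, $3\rho\|p\|\le1/2$, so (6) gives
$$\tfrac13\ln\mathbb E\,e^{-3\rho\langle p,Y\rangle}\le17\rho^2\|p\|^2 .$$

Second, apply (6) to each row of $H$. Jensen's inequality for the vector of absolute values of $HY$ then gives $\mathbb E\|HY\|\ge\|H\|/4$. Also $\mathbb E\|HY\|^2=\|H\|^2$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get
$$\tfrac13\ln\mathbb E\,e^{-3\rho\|HY\|}\le-5\sqrt d\,\|H\|+\tfrac32\rho^2\|H\|^2 .$$

Third, let $a_0$ minimize $W$. For $s\in(0,1)$, convexity gives $W(a_0+(1-s)(a-a_0))\le(1-s)W(a)$. A change of variables yields
$$\int_{\mathcal A}e^{-(1-s)W}\le(1-s)^{-d}\int_{\mathcal A}e^{-W}.$$
Taking $s=3\kappa\le1/2$ gives $\frac13\ln\mathbb E\,e^{3\kappa W}\le2\kappa d$.

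Hölder's inequality now implies
$$\ln Z\le-\sqrt d\,\|H\|+17\rho^2\|\hat\theta\|^2+9\kappa d\le-\|H\|+2\delta,\tag{9}$$
because $17\rho^2(4\gamma)^2\le\delta$ and $9\kappa d=\delta$ by (1).

*The estimation error.* Let $x=\phi^{-1}(a)$. By the hypothesis and (7),
$$|h_{\hat\theta}(x)-h_{\theta(G)}(x)|\le\frac{\kappa}{2\rho}\big(2\|x\|+4\sqrt d\big)\le\kappa(W(a)+7d).$$
Lemma IV.1 and (8) give $G(a)-m(G)\ge U_+(a)-U(a)-\ln Z$. Combine this with (9). ∎

### C. Proof of Lemma IV.3

We use the following inequality [22, Thm. 4.1]. For martingale differences $Z_t$ in a Euclidean space and $k\ge2$,
$$\Big\|\max_n\big\|\textstyle\sum_{t\le n}Z_t\big\|\Big\|_{L^k}\le c\,k\,\Big\|\max_t\|Z_t\|\Big\|_{L^k}+c\sqrt k\,\Big\|\big(\textstyle\sum_t\mathbb E_{t-1}\|Z_t\|^2\big)^{1/2}\Big\|_{L^k},\tag{10}$$
where $c$ is absolute.

Condition on the draws of the earlier epochs. This fixes the starting round, $\phi$, and $\Gamma$. Extend the probe statistics and $\bar u_t$ to the horizon, as if the epoch never ended. Define
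$$\zeta_t=\mathbf 1\{\text{probe}\}\big(f_t(a_t)-m(f_t)\big),\qquad
\xi_t=\mathbf 1\{\text{tracking}\}\frac{p(f_t)}d-\frac{\hat p_t}{3d}.$$
Both depend only on the draw of round $t$, and both have norm at most one. We have $\mathbb E\xi_t=0$, and $\mathbb E\zeta_t\le0$ by Lemma IV.1. Within the actual epoch, Proposition III.1 gives
$$\ell_t=m(f_t)+\frac{\langle\bar u_t,\hat p_t\rangle}{3d}+\zeta_t+\langle\bar u_t,\xi_t\rangle .\tag{11}$$

*Moment bounds.* Fix a deterministic $n$ and let $\mu_i=\sum_{t\le n}m(v_{i,t})$. Lemma IV.1 gives $\mu_i/3\le\mathbb E M_{i,n}\le2\mu_i/3$. Suppose first that the rounds are fully independent. Using $v_{i,t}^2\le v_{i,t}$ and $k=O(L)$, inequality (10) yields these bounds.

| Quantity | $L^k$ norm |
|---|---|
| $\hat\Theta_n-\sum_{t\le n}\theta(f_t)$ | $O(d\sqrt{LT})$ |
| $\sum_{t\le n}(\zeta_t-\mathbb E\zeta_t)$ | $O(\sqrt{LT})$ |
| $M_{i,n}-\mathbb EM_{i,n}$ | $O(\sqrt{L\mu_i}+L)$ |
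| $\Psi_{i,n}-\sum_{t\le n}\theta(v_{i,t})$ | $O(d\sqrt{L\mu_i}+dL)$ |

Call $n$ *admissible* if $\|\sum_{s\le t}p(f_s)\|\le3\Gamma$ for all $t\le n$. This is a deterministic condition. For admissible $n$ and large $c_\star$, the maximal form of the first bound shows that $\max_{t\le n}\|\bar u_t\|$ has $L^k$ norm at most $2$. Since $D\ge1$, the terms $\langle\bar u_t,\xi_t\rangle$ are martingale differences. By (10), their sum up to $n$ has $L^k$ norm $O(\sqrt{LT})$.

Because $k$ is even, the $k$-th power of the norm of each of these five sums expands into terms involving at most $2k$ rounds. The five moment bounds therefore also hold under $2k$-wise independence.

By Markov's inequality, each sum exceeds $e$ times its bound with probability at most $e^{-k}$. There are at most $T$ epochs, $T$ values of $n$, and $2N+3$ sums. As $T^2(2N+3)e^{-k}\le1/T$, all the bounds hold together on an event $\mathcal E$ of the required probability.

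*Consequences on $\mathcal E$.* Now let $n$ be the realized round in the lemma. The first bound is (a). Together with (5), it shows that $n$ is admissible.

For (b), use $\|\hat p_t\|\le b$ to obtain
$$\sum_{t\le n}\langle\hat P_{t-D},\hat p_t\rangle\ge\sum_{t\le n}\langle\hat P_{t-1},\hat p_t\rangle-(D-1)Tb^2\ge\tfrac12\|\hat P_n\|^2-DTb^2 .$$
Sum (11), and substitute this inequality and the bounds on the last two terms.

For (c), note that $\mu_i=m(V_i)$. By (5),
$$\mu_i/3\le\Lambda+1+O(\sqrt{L\mu_i}+L).$$
Since $\Lambda\ge c_\star L$, this forces $\mu_i\le4\Lambda$ for large $c_\star$. The bound on $\Psi_{i,n}$ follows. If $M_{i,n}\ge\Lambda$, then $2\mu_i/3\ge\Lambda-O(\sqrt{L\Lambda})$, so $\mu_i\ge\Lambda$. ∎

### D. Proof of Lemma IV.4

Let $\chi=1$ if the update uses the alarm of agent $i$, and $\chi=0$ otherwise. The function $G=\eta F+\chi\beta V_i$ is convex. By Lemma IV.3 and (1),
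$$\|\hat\theta-\theta(G)\|\le\eta\varepsilon+\beta c_1d\sqrt{L\Lambda}\le\frac{\gamma}{d^{5/2}}\Big(\frac{c_1}{c_\star}+\frac{c_1}{\sqrt{c_\star}}\Big).$$
For large $c_\star$, this is at most $\kappa/(2\rho)=\gamma/(34560\,d^{5/2})$. Hence Lemma IV.2 applies to $\hat\theta=(p,H)$.

For $a\in\mathcal A^\star$, convexity and the feasibility of $a^\star$ give $v_{i,t}(a)\le1/T$. Thus $V_i(a)\le1$, and
$$\eta\big(m(F)-F(a)\big)\le U(a)-U_+(a)+2\delta-\|H\|-\chi\beta\big(m(V_i)-1\big).$$
The discarded rounds add at most $D$ to the regret. By (1) and $D\le T$, for large $c_\star$,
$$\eta\Big(\frac{DTb^2}{6d\Gamma}+\varepsilon+D\Big)\le\delta .$$
Lemma IV.3(b) therefore gives
$$\eta\sum_t\big[\ell_t-f_t(a)\big]\le U(a)-U_+(a)+3\delta-\Big[\|H\|+\frac{\eta\|\hat P_n\|^2}{12d\Gamma}+\chi\beta\big(m(V_i)-1\big)\Big].$$

All three terms in the last bracket are nonnegative. In a triggered epoch, one of them is at least $4\delta=\gamma/(24d)$:

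- If $\chi=1$, the third is at least $\beta\Lambda/2=\gamma/(10d)$, by Lemma IV.3(c).
- If $\chi=0$ and $\|\hat P_n\|^2\ge\Gamma^2/2$, the second is at least $\gamma/(24d)$.
- Otherwise, $\hat\theta=\eta\hat\Theta_n$ and $\|\hat\Theta_n\|\ge\Gamma$ imply $\|H\|\ge\gamma/\sqrt2$. ∎

### E. Proof of Theorem IV.5

*Regret.* Work on $\mathcal E$. Let $R_r$ be the sum of $\ell_t-f_t(a^\star)$ over phase $r$. Suppose that phase contains $j$ triggered epochs, and let $U_{\rm end}$ be the function $U_+$ of its last epoch.

The set $\mathcal A^\star$ has measure $T^{-d}$, and $e^{-U_{\rm end}}$ is a density. So some $a\in\mathcal A^\star$ has $-U_{\rm end}(a)\le d\ln T$. Convexity also gives $f_t(a)\le f_t(a^\star)+1/T$. Summing Lemma IV.4 at this $a$, starting from $U=0$, yields
$$\eta R_r\le d\ln T+3\delta-j\delta+\eta\le K-j\delta .$$

Put $R^\circ=K\Gamma_0/\gamma\ge2$. Every phase thus has $R_r\le2^rR^\circ$. A completed phase has $j=J$, and hence $R_r\le-2^rR^\circ$.

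Since $R_r\ge-T$, a completed phase satisfies $2^{r+1}\le T$. Phase $\lfloor\log_2T\rfloor$ is therefore never completed on $\mathcal E$, and the phases cover all rounds after the first $D$. If $q$ is the last phase entered, then
$$\sum_{r\le q}R_r\le R^\circ\Big(2^q-\sum_{r<q}2^r\Big)=R^\circ .$$
Adding the initial rounds and the contribution of $\mathcal E^c$ gives
$$\mathbb E[\operatorname{Reg}(T)]\le R^\circ+D+1 .$$
Substituting (1) gives the stated bound.

*Communication.* In an epoch of length $s$, an agent sends at most $s/B$ block sums, $s/B+1$ samples, and one alarm. Including the seed, its total is at most
$$2T/B+2Q+1\le C/2+2Q+1\le C .$$
Message lengths are bounded in Appendix G. ∎

### F. Proof of Theorem IV.6

Fix $i$ and work on $\mathcal E$. In one epoch, the probes up to round $n$ contribute $M_{i,n}\le\Lambda+1$. By Proposition III.1 and Lemma IV.3(c), the tracking rounds up to $n$ contribute at most $2m(V_i)\le8\Lambda$ in expectation given $\mathcal H$. The discarded rounds contribute at most $D-1$.

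By Appendix E, at most $Q$ epochs cover all rounds after the first $D$. Hence
$$\mathbb E[\operatorname{CCV}_i(T)]\le D+Q(9\Lambda+D)+1=O\big(d^4L^2(d^5L+D)\big).\qquad∎$$

### G. Finite-bit implementation

Let $\iota=(dT)^{-c_2}$ for a large absolute constant $c_2$. Truncate toward zero, to multiples of $\iota$, the coordinates of the probe points, of $S^\circ$, and of $\omega$. Do the same to the entries of each local term $f_{i,t}(a_t)\psi_t$ and $v_{i,t}(a_t)\psi_t$, and form the statistics from these terms. The deterministic norm bounds are preserved. Every message other than the seed now has $O(d^2L)$ bits, including its sender and time stamp.

The type and truncated probe point of a round take $e^{O(dL)}$ values. Their law can thus be generated, within total variation $\iota$, from $\nu=O(dL)$ fair bits, where we take $2^\nu\ge T$. The values of a uniformly random polynomial of degree less than $2k$ over $\mathrm{GF}(2^\nu)$ at $T$ distinct points are uniform and $2k$-wise independent. One such polynomial per epoch, together with $\sigma,S^\circ,\omega$, gives a seed of $O(Qk\nu)=O(d^5L^4)$ bits.

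The functions $f_t\circ\phi$ and $v_{i,t}\circ\phi$ are convex and $[0,1]$-valued on the ball of radius $2$. They are therefore $1$-Lipschitz on the unit ball. Truncation changes the sign chosen in (3) with probability $O(\sqrt d\,\iota)$. For large $c_2$, each one-round mean used in Appendices C and F consequently changes by at most $1/T$.

Apply the moment argument of Appendix C to the recentered variables. Since $\|\bar u_t\|\le1$ within the actual epoch, each resulting estimate changes by $O(1)$, which is absorbed into $c_1$ and $c_\star$. The violation in tracking rounds increases by at most $1$ in total. Theorems IV.5 and IV.6 therefore hold for this implementation. ∎

### H. Proof of Theorem V.1

*Regret.* Let $a^1$ denote the first coordinate of agent 1's action. Take $n$ blocks of length $\ell$, with $n\ell\le T$, and independent uniform signs $s_1,\dots,s_n$. In block $j$, set
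$$f_{2,t}(a)=(1+s_ja^1)/2 .$$
All other costs and all violations are zero. Khintchine's inequality gives $\mathbb E|\sum_js_j|\ge\sqrt{n/2}$, so
$$2N\,\mathbb E[\operatorname{Reg}(T)]\ge\ell\sqrt{n/2}+\sum_{j=1}^n\mathbb E\sum_{t\in\text{block }j}s_ja^1_t .\tag{12}$$

Suppose $\ell=D$. No information about $s_j$ reaches agent 1 during block $j$, so the last sum in (12) vanishes. Taking $n=\lfloor T/D\rfloor\ge T/(2D)$ gives $\mathbb E[\operatorname{Reg}(T)]\ge\sqrt{DT}/(4N)$.

For general $\ell$, fix the protocol's randomness and $s_1,\dots,s_{j-1}$, and compare the two continuations $s_j=\pm1$.

- If agent 2 is silent throughout block $j$ in both, then agent 1 acts identically in both. The block contributes zero on average.
- Otherwise the block contributes at least $-\ell$, and agent 2 broadcasts in it with conditional probability at least $1/2$.

The last sum in (12) is therefore at least $-2\ell C$. If $32C^2\le T$, take $n=32C^2$ and $\ell=\lfloor T/n\rfloor\ge T/(64C^2)$. Then
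$$\mathbb E[\operatorname{Reg}(T)]\ge\frac{\ell(4C-2C)}{2N}\ge\frac{T}{64NC}.$$
If $32C^2>T$, then $T/(64C)\le\sqrt{DT}/4$, and the first bound suffices. In each case, some fixed sign sequence has expected regret at least the average.

*Violation.* Let all costs be zero. For one uniform sign $s$, let the only constraint be $g_{2,1,t}(a)=(1-sa^1)/2$ in every round. Any action with $a^1=s$ is feasible. During the first $D$ rounds, $a^1_t$ is independent of $s$, so each of these rounds has expected violation $1/2$. One of the two signs therefore gives $\mathbb E[\operatorname{CCV}_2(T)]\ge D/2$. ∎
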